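\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{A topological Shapley--Folkman theorem and the depth of saddle points in the Scholtes-type regularization of cardinality-constrained factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Scholtes-type regularization of a cardinality-constrained optimization problem can have exponentially many saddle points. We estimate their depth for box-constrained problems whose data, apart from a separable convex term in the objective function, depend on $m$ linear factors. The tool is a version of the Shapley--Folkman theorem which controls homotopy types rather than optimal values. For convex data, every lower level set of the cardinality-constrained problem can be contracted to a point, without raising the level, once $\min\{s,m+1\}$ nonzero entries are allowed in addition to the given $s$. This number is optimal. Suppose further that $s\ge m+2$ and that shrinking entries of a feasible vector preserves feasibility. Then the lower level sets of the regularization can be contracted after raising the level by a constant of the order of $m$ times the influence of a single variable, whatever the regularization parameter is. Up to twice this constant, the objective function is a sum of squares in global coordinates around the feasible set. The order of these bounds is optimal. For nonconvex dependence on the factors, and under the usual nondegeneracy assumptions, the same constant bounds the depth of all saddle points of index greater than $m$.
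\end{abstract}

\section{Introduction}

The method of Scholtes \cite{scholtes} replaces a problem with disjunctive constraints by a family of ordinary nonlinear programs. Its convergence theory is mostly local: it identifies the limits of Karush-Kuhn-Tucker points as the parameter tends to zero. For global optimization one also has to know how high the barriers between these points are.

We take up this question for the cardinality-constrained optimization problem
\[
\mbox{CCOP}:\quad \min_x\ f(x)\quad\mbox{s.\,t.}\quad h(x)=0,\quad g(x)\ge 0,\quad \|x\|_0\le s .
\]
The data $f,h,g$ are of class $C^2$ on $\R^n$, the number of nonzero entries of $x$ is denoted by $\|x\|_0$, and $s<n$ is a positive integer. We write $X=\{x\mid h(x)=0,\ g(x)\ge0\}$. A continuous reformulation of CCOP with auxiliary variables $y$ was given in \cite{burdakov}, and its Scholtes-type regularization was analyzed around minimizers in \cite{branda,bucher}. We work with the variant due to L\"ammel and Shikhman \cite{ls-scholtes}:
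\[
\begin{array}{rl}
\displaystyle \mathcal S(t):\quad \min_{x,y}\ \phi(x,y)=f(x)+c^Ty\quad\mbox{s.\,t.}
& h(x)=0,\quad g(x)\ge 0,\quad \displaystyle\sum_{i=1}^n y_i\ge n-s,\\
& -t\le x_iy_i\le t,\quad 0\le y_i\le 1+\varepsilon,\quad i=1,\ldots,n.
\end{array}
\]
Here $t>0$, $0<\varepsilon\le\frac1{n-s}$, and the entries of $c$ are positive and distinct.

According to \cite{ls-global}, a nondegenerate M-stationary point $\bar x$ of CCOP produces $\binom{n-\|\bar x\|_0-1}{n-s-1}$ T-stationary points of the limiting problem with $t=0$. In \cite{ls-scholtes} each of them is shown, under a generic condition, to persist as a Karush-Kuhn-Tucker point of $\mathcal S(t)$ with the same index; see \cite{ls-mpcc} for the counterpart for complementarity constraints. The resulting abundance of saddle points is regarded in \cite{ls-scholtes} as the main obstacle to solving CCOP globally by this method. A count, however, does not tell whether these saddle points reflect the large-scale shape of the problem, or whether they disappear once small errors in the objective function are tolerated.

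We answer this for the following class of problems.

\begin{definition}[Factor structure]\label{def:factor}
CCOP has $m$ factors, $m\ge1$, if
\[
f(x)=F(Ax)+r(x),\qquad r(x)=\sum_{i=1}^n r_i(x_i),\qquad X=\{x\in[l,u]\mid Ax\in K\},
\]
where $A\in\R^{m\times n}$, the function $F:\R^m\to\R$ is continuous, the functions $r_i:\R\to\R$ are convex, $K\subset\R^m$ is closed, and $[l,u]$ is a compact box with $l\le0\le u$. If, in addition, $F$ and $K$ are convex, we say that the data are convex.
\end{definition}

Examples are portfolio selection with a diagonal-plus-low-rank covariance matrix, ridge-penalized regression with a low-rank design, and sparse control of a linear system with a terminal cost. Our estimates are informative when $m$ is small compared with $s$.

For problems of this kind, the Shapley--Folkman theorem \cite{starr} bounds the duality gap \cite{aubin,udell}. The result closest to ours is that of Askari, d'Aspremont, and El Ghaoui \cite{askari}. For a convex loss of rank $m$ with a ridge term, they round a solution of the convex relaxation to a point with at most $s+m+2$ nonzero entries and no larger objective value. Such theorems round one point at a time. They give no information on saddle points, for which entire lower level sets have to be rounded continuously. Continuous versions of the Lyapunov convexity theorem exist \cite{fryszkowski}, but they require a nonatomic measure. For neural networks, path connectivity of lower level sets and of cardinality-constrained solution sets has been studied in \cite{freeman,kim}. Connectivity concerns saddle points of index one, whereas $\mathcal S(t)$ may have saddle points of every index up to $s$.

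We prove a Shapley--Folkman theorem for homotopy types, whose error depends neither on the number of summands nor on the dimension of the cycles under consideration (Theorem \ref{thm:sf}). We are not aware of an earlier result of this kind. For CCOP with $m$ factors, the construction behind it gives the following.

\begin{itemize}
\item After $m+1$ further nonzero entries are allowed and the level is raised arbitrarily little, a lower level set can be deformed through a subset of $\R^m$. For convex data it can be contracted at the same level with $\min\{s,m+1\}$ further entries, and no smaller number suffices in general (Theorem \ref{thm:ccop}, Example \ref{ex:card}).
\end{itemize}
For the remaining results we assume that $s\ge m+2$ and that $X$ is solid, i.\,e. closed under shrinking of entries. They hold for every $t>0$, with $s$ unchanged, and involve the constant $\Delta=(m+3)(\delta+2\|c\|_\infty)$, where $\delta$ bounds the influence of a single variable on $f$, see \eqref{eq:delta}.
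\begin{itemize}
\item If $\mathcal S(t)$ satisfies the linear independence constraint qualification (LICQ) and its Karush-Kuhn-Tucker points are nondegenerate, then all but one of them form pairs of consecutive indices. For convex data, the objective values within each pair differ by at most $\Delta$. Without convexity, this holds for every pair containing a point of index greater than $m$ (Theorems \ref{thm:red} and \ref{thm:pair}).
\item For convex data, all saddle points can be cancelled simultaneously. On the feasible set, $\phi$ differs by at most $2\Delta$ from a function which is a constant plus a sum of squares in global coordinates on a neighborhood of this set (Theorem \ref{thm:cancel}). An error of order $m\delta$ is unavoidable (Example \ref{ex:depth}).
\end{itemize}

Section \ref{sec:sf} develops the Shapley--Folkman deformation. It is applied to CCOP in Section \ref{sec:ccop} and to $\mathcal S(t)$ in Section \ref{sec:scholtes}.

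We write $e$ for the all-ones vector, $A_i$ for the $i$-th column of $A$, and $\supp x$ for the set of indices of nonzero entries of $x$. A map is said to \emph{factor through} a space $W$ if it is homotopic to the composition of a continuous map into $W$ and a continuous map out of $W$. A map which factors through a convex set is null-homotopic; maps with empty domain are regarded as null-homotopic. A homotopy $H$ \emph{raises $\phi$ by at most $\eta$} if $\phi(H(z,\tau))\le\phi(z)+\eta$ for all $z$ and $\tau$.

\section{Shapley--Folkman deformation}\label{sec:sf}

We begin with a polyhedral situation. For $i=1,\ldots,n$, let $\Lambda_i$ be the simplex of probability vectors on a finite set $T_i$, and let $B_i:\R^{T_i}\to\R^d$ and $\kappa_i:\R^{T_i}\to\R$ be linear. A block $\lambda_i\in\Lambda_i$ is called \emph{mixed} if it is not a vertex of $\Lambda_i$. For a tuple $\lambda=(\lambda_1,\ldots,\lambda_j)$ of any length $j\le n$ we put
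\[
B\lambda=\sum_{i\le j}B_i\lambda_i,\qquad \kappa(\lambda)=\sum_{i\le j}\kappa_i(\lambda_i).
\]
The first $k$ blocks of $\lambda$ are denoted by $\lambda_{\le k}$. Further, let $\Lambda^j=\Lambda_1\times\cdots\times\Lambda_j$ and $Z_j=B\Lambda^j$.

We order $\Lambda^j$ by comparing the vectors $(\kappa(\lambda),\lambda)$ lexicographically. For $w\in Z_j$, the compact set $\{\lambda\in\Lambda^j\mid B\lambda=w\}$ has a least element, which we call $\sigma^j(w)$. In particular, $\sigma^j(w)$ minimizes $\kappa$ on this set. We abbreviate $\sigma=\sigma^n$ and let $\sigma^0(0)$ be the empty tuple.

The following lemma is in essence known from parametric linear programming \cite{walkup} and from the construction of fine mixed subdivisions \cite{huber}. We include its short proof.

\begin{lemma}[Lexicographic decomposition]\label{lem:lex}
For $j=1,\ldots,n$ we have:

a) at most $d$ blocks of $\sigma^j(w)$ are mixed,

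b) the map $\sigma^j:Z_j\to\Lambda^j$ is continuous,

c) if $\lambda=\sigma^j(w)$, then $\lambda_{\le j-1}=\sigma^{j-1}(B\lambda_{\le j-1})$.
\end{lemma}

\begin{proof}
a) Let $\lambda=\sigma^j(w)$. Each mixed block admits a direction $\xi_i\ne0$ with $\lambda_i\pm\xi_i\in\Lambda_i$. If there are $d+1$ mixed blocks, the vectors $B_i\xi_i$ are linearly dependent. This yields $\xi\ne0$ with $B\xi=0$ and $\lambda\pm\xi\in\Lambda^j$. One of the points $\lambda\pm\xi$ precedes $\lambda$, which is impossible.

b) Put $\Gamma=\sigma^j(Z_j)$ and take $\lambda\in\Lambda^j\setminus\Gamma$. Let $\xi=\sigma^j(B\lambda)-\lambda$. All $\lambda'\in\Lambda^j$ near $\lambda$ satisfy $\lambda'\ge\lambda/2$ componentwise, hence $\lambda'+\xi/2\ge(\lambda+\xi)/2\ge0$. Thus $\lambda'+\xi/2$ belongs to $\Lambda^j$, has the same image under $B$ as $\lambda'$, and precedes $\lambda'$. Therefore $\lambda'\notin\Gamma$, and $\Gamma$ is compact. The continuous bijection $B:\Gamma\to Z_j$ then has a continuous inverse, which is $\sigma^j$.

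c) Otherwise, replacing $\lambda_{\le j-1}$ by $\sigma^{j-1}(B\lambda_{\le j-1})$ gives a tuple with image $w$ which precedes $\lambda$.
\end{proof}

Along the segment from $\lambda$ to $\sigma(B\lambda)$, all $n$ blocks may be mixed at the same time. To avoid this, we process the blocks one after another, as in the rounding method of \cite{barany}. The blocks already processed are always kept in the form $\sigma^j(w)$. They are then determined by $d$ numbers, and no discontinuous choices arise.

\begin{lemma}[Sweeping homotopy]\label{lem:sweep}
There is a continuous map $G:\Lambda^n\times[0,n]\to\Lambda^n$ with $G(\lambda,0)=\lambda$ and $G(\lambda,n)=\sigma(B\lambda)$, such that for $\tau\in[j-1,j]$ the tuple $\mu=G(\lambda,\tau)$ satisfies:

a) $\mu_i=\lambda_i$ for $i>j$,

b) at most $d$ of the blocks $\mu_1,\ldots,\mu_{j-1}$ are mixed,

c) $B\mu_{\le j}=B\lambda_{\le j}$ and $\kappa(\mu_{\le j})\le\kappa(\lambda_{\le j})$.
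\end{lemma}

\begin{proof}
Put $w_j=B\lambda_{\le j}$. For $\tau=j-1+\theta$ with $\theta\in[0,1]$ we define
\[
\bar\lambda=(1-\theta)\left(\sigma^{j-1}(w_{j-1}),\lambda_j\right)+\theta\,\sigma^j(w_j)\in\Lambda^j,
\]
\[
G(\lambda,\tau)=\left(\sigma^{j-1}(B\bar\lambda_{\le j-1}),\ \bar\lambda_j,\ \lambda_{j+1},\ldots,\lambda_n\right).
\]
For $\theta=0$ this is $(\sigma^{j-1}(w_{j-1}),\lambda_j,\ldots,\lambda_n)$. For $\theta=1$ it is $(\sigma^{j}(w_{j}),\lambda_{j+1},\ldots,\lambda_n)$ by Lemma \ref{lem:lex}c). Hence the pieces fit together, and $G$ is continuous by Lemma \ref{lem:lex}b). Property a) is evident, and b) follows from Lemma \ref{lem:lex}a). Both tuples whose convex combination is $\bar\lambda$ have image $w_j$ and a $\kappa$-value of at most $\kappa(\lambda_{\le j})$. The same is therefore true for $\bar\lambda$. Replacing $\bar\lambda_{\le j-1}$ by $\sigma^{j-1}(B\bar\lambda_{\le j-1})$ preserves the image and does not increase $\kappa$. This proves c).
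\end{proof}

We now pass from simplices to arbitrary contractible spaces.

\begin{theorem}[Topological Shapley--Folkman theorem]\label{thm:sf}
Let $E_1,\ldots,E_n$ be compact contractible metric spaces. Let $\Phi_i:E_i\to\R^d$ be continuous maps whose images have diameter at most $\delta$ in some norm. Put
\[
E=E_1\times\cdots\times E_n,\qquad \Phi(x)=\sum_{i=1}^n\Phi_i(x_i),\qquad Z=\conv\Phi(E).
\]
For every $\eta>0$ there are a continuous map $\psi:Z\to E$ and a homotopy $H$ from the identity of $E$ to $\psi\circ\Phi$, such that for all $w$, $x$, and $\tau$:
\[
\|\Phi(\psi(w))-w\|\le d\delta+\eta,\qquad \|\Phi(H(x,\tau))-\Phi(x)\|\le(d+1)\delta+\eta .
\]
In particular, for every $K\subset\R^d$ the inclusion of $\Phi^{-1}(K)$ into $\{x\mid\dist(\Phi(x),K)\le(d+1)\delta+\eta\}$ factors through $K\cap Z$. It is null-homotopic if $K$ is convex.
\end{theorem}

\begin{proof}
Cover $E_i$ by small open balls whose centers form a finite set $T_i$. A subordinate partition of unity is a map $p_i:E_i\to\Lambda_i$. Set $B_i\lambda_i=\sum_{v\in T_i}\lambda_{i,v}\Phi_i(v)$ and $\kappa_i=0$. If the balls are small enough, then
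\[
\sum_{i=1}^n\max_{x_i\in E_i}\|B_ip_i(x_i)-\Phi_i(x_i)\|\le\eta,
\]
and the Euclidean projection $\pi$ onto the convex set $Z_n$ satisfies $\|\pi(w)-w\|\le\eta$ on $Z$.

Choose a continuous map $q_i:\Lambda_i\to E_i$ which sends the vertex belonging to $v\in T_i$ to $v$. For instance, compose an affine function separating the vertices with a path through $T_i$. Let $p$ and $q$ be the product maps. We have $\|\Phi_i(x_i)-B_i\lambda_i\|\le\delta$ for all $x_i$ and $\lambda_i$, and $\Phi_i(q_i(\lambda_i))=B_i\lambda_i$ unless $\lambda_i$ is mixed. By Lemma \ref{lem:lex}a), the map $\psi=q\circ\sigma\circ\pi$ satisfies the first estimate.

Define $H_i(x,\tau)=x_i$ for $\tau\le i-1$, and $H_i(x,\tau)=q_i(G_i(p(x),\tau))$ for $i\le\tau\le n$. Any two maps from $E$ to the contractible space $E_i$ are homotopic, so $H_i$ extends continuously to $\tau\in[i-1,i]$. For $\tau\in[j-1,j]$, Lemma \ref{lem:sweep}c) gives
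\[
\Phi(H(x,\tau))-\Phi(x)=\sum_{i\le j}\Big(\Phi_i(H_i(x,\tau))-B_iG_i(p(x),\tau)\Big)+\sum_{i\le j}\Big(B_ip_i(x_i)-\Phi_i(x_i)\Big).
\]
By Lemma \ref{lem:sweep}b), the first sum has at most $d+1$ nonzero terms. The second one has norm at most $\eta$. At $\tau=n$ we have reached $q(\sigma(Bp(x)))$. We complete the homotopy by $q(\sigma(w))$, where $w$ runs along the segment from $Bp(x)$ to $\pi(\Phi(x))$. This segment lies in $Z_n$ and within distance $\eta$ of $\Phi(x)$, so the error is at most $d\delta+\eta$ there.
\end{proof}

\begin{remark}[The price of continuity]
In the Euclidean norm, single points of $Z$ can be rounded with an error of order $\sqrt d\,\delta$, see \cite{starr}. For a continuous $\psi$ the order $d\delta$ is necessary in every norm. Indeed, let $n=d-1\ge1$, and let each $\Phi_i$ map $E_i=[0,1]$ onto the ball of radius $\delta/2$ around the origin. By the Borsuk--Ulam theorem, $\psi(w)=\psi(-w)$ for some $w$ on the boundary of the ball $Z$. At one of the points $\pm w$ the error is at least $(d-1)\delta/2$. \qed
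\end{remark}

\section{Cardinality-constrained problems}\label{sec:ccop}

Theorem \ref{thm:sf} permits a small violation of the constraints. For CCOP we choose the maps $p_i$ and $q_i$ so that $Ax$ is preserved exactly, and the mixed blocks are charged to the cardinality. We write
\[
M_k^a=\{x\in X\mid f(x)\le a,\ \|x\|_0\le k\}.
\]
The convexified problem in the factor space is described by
\[
C=\conv\{(Ax,r(x))\mid x\in[l,u],\ \|x\|_0\le s\},
\]
\[
W^a=\{w\in K\mid F(w)+\xi\le a\mbox{ for some }(w,\xi)\in C\}.
\]
The set $W^a\subset\R^m$ is compact, and it is convex for convex data.

\begin{theorem}[Reduction of CCOP to the factor space]\label{thm:ccop}
Let CCOP have $m$ factors, and let $a\in\R$.

a) For every $b>a$, the inclusion $M_s^a\to M_{s+m+1}^b$ factors through $W^a$.

b) For convex data, the inclusion $M_s^a\to M^a_{s+\min\{s,m+1\}}$ is null-homotopic.
\end{theorem}

\begin{proof}
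Steps 1--3 prove a), and Step 4 proves b).

{\bf Step 1.} Put $\eta=b-a$. Choose a grid $T_i\subset[l_i,u_i]$ containing $l_i$, $0$, and $u_i$, so fine that the piecewise linear interpolant of $r_i$ satisfies $\tilde r_i\le r_i+\eta/n$. Let $\tilde r(x)=\sum_i\tilde r_i(x_i)$. Let $p_i(x_i)\in\Lambda_i$ be the barycentric coordinates of $x_i$ with respect to the adjacent grid points. With $d=m+1$ we set
\[
q_i(\lambda_i)=\sum_{v\in T_i}\lambda_{i,v}v,\qquad
B_i\lambda_i=\sum_{v\in T_i}\lambda_{i,v}\,(vA_i,\ r_i(v)),\qquad
\kappa_i(\lambda_i)=\sum_{v\ne0}\lambda_{i,v}.
\]
Then $q(p(x))=x$ and $Bp(x)=(Ax,\tilde r(x))$. Moreover, $\kappa_i(p_i(x_i))$ is at most one and vanishes for $x_i=0$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
B\lambda=(w,\xi)\quad\mbox{implies}\quad Aq(\lambda)=w\ \mbox{ and }\ r(q(\lambda))\le\xi .
\end{equation}
We also need the following count. Let $k$ be an integer with $\kappa(\mu_{\le j})\le k$, and let at most $m+2$ blocks of $\mu_{\le j}$ be mixed. Then
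\begin{equation}\label{eq:count}
\left|\{i\le j\mid q_i(\mu_i)\ne0\}\right|\le k+m+1 .
\end{equation}
Indeed, a vertex block with $q_i(\mu_i)\ne0$ has $\kappa_i(\mu_i)=1$, and a mixed block has $\kappa_i(\mu_i)>0$. Thus there are at most $k$ blocks of the former kind, and at most $k-1$ if a mixed block is present.

{\bf Step 2.} For $x\in M_s^a$ consider $H(x,\tau)=q(G(p(x),\tau))\in[l,u]$. This path starts at $x$. By Lemma \ref{lem:sweep} and \eqref{eq:jensen}, it satisfies $AH(x,\tau)=Ax$ and $r(H(x,\tau))\le r(x)+\eta$. For $\tau\in[j-1,j]$, the entries with index $i>j$ are those of $x$. To the first $j$ entries we apply \eqref{eq:count} with $k=\|(x_1,\ldots,x_j)\|_0$. Hence the path stays in $M^b_{s+m+1}$. It ends at $q(\sigma(Ax,\tilde r(x)))$.

{\bf Step 3.} Consider the polytope $\Pi=\{B\lambda\mid\lambda\in\Lambda^n,\ \kappa(\lambda)\le s\}$ and its projection $D$ to the first $m$ coordinates. Put
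\begin{equation}\label{eq:psi}
\zeta(w)=\min\{\xi\mid(w,\xi)\in\Pi\},\qquad \psi(w)=q(\sigma(w,\zeta(w))),\qquad w\in D .
\end{equation}
The function $\zeta$ is convex and piecewise linear, so $\psi$ is continuous. Since $\sigma$ minimizes $\kappa$ on the fibers of $B$, we have $\kappa\circ\sigma\le s$ on $\Pi$. By Lemma \ref{lem:lex}a) and \eqref{eq:count}, all points of $q(\sigma(\Pi))$ have at most $s+m+1$ nonzero entries.

Let $(w,\xi)\in C$ be a convex combination of points $(Ax^k,r(x^k))$ with $\|x^k\|_0\le s$. The same combination of the tuples $p(x^k)$ shows that $w\in D$ and $\zeta(w)\le\xi+\eta$. In view of \eqref{eq:jensen}, $\psi$ maps $W^a$ into $M^b_{s+m+1}$. Clearly, $A$ maps $M^a_s$ into $W^a$.

We prolong the path from Step 2 by $q(\sigma(Ax,\xi))$, where $\xi$ decreases linearly from $\tilde r(x)$ to $\zeta(Ax)$. The points $(Ax,\xi)$ belong to $\Pi$, so the path remains in $M^b_{s+m+1}$. It ends at $\psi(Ax)$, and a) follows.

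{\bf Step 4.} Let the data be convex and $M^a_s\ne\emptyset$. The segments to a fixed point of $M^a_s$ lie in $M^a_{2s}$. It remains to treat $M^a_{s+m+1}$.

Let $\mathcal J$ be the family of those index sets $J$ for which there is a point $x^J\in X$ with $\supp x^J\subset J$ and $f(x^J)\le a$. The set $X$ is compact, and there are finitely many index sets. Hence there is $b>a$ such that $\supp x\in\mathcal J$ for all $x\in M^b_n$. On $M^b_n$ we define
\[
\chi(x)=\frac{\sum_{J\in\mathcal J}\omega_J(x)\,x^J}{\sum_{J\in\mathcal J}\omega_J(x)},\qquad\omega_J(x)=\prod_{i\in J}|x_i| .
\]
The denominator is positive because of the term $J=\supp x$. Only sets $J\subset\supp x$ contribute, so $\supp\chi(x)\subset\supp x$. By convexity, the continuous map $\chi$ sends $M^b_k$ into $M^a_k$ for every $k$, and the segment from $x\in M^a_s$ to $\chi(x)$ lies in $M^a_s$. Thus the inclusion $M^a_s\to M^a_{s+m+1}$ is homotopic to the inclusion $M^a_s\to M^b_{s+m+1}$ followed by $\chi$. By a), it factors through the convex set $W^a$.
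\end{proof}

The number of additional entries in Theorem \ref{thm:ccop}b) is exact for all $m$ and $s$, even for strongly convex quadratic problems.

\begin{example}[Sharpness of the cardinality bound]\label{ex:card}
Let $k=\min\{s,m+1\}$, $n=s+k$, and $X=[0,1]^n$. Split the indices into sets $I_1,I_2,I_3$ of sizes $k,k,s-k$. Denote by $\hat x$ the mean of the entries $x_i$, $i\in I_1$, and put
\begin{equation}\label{eq:example}
f(x)=\sum_{i\in I_1\cup I_2}(x_i-1)^2+\gamma_1\sum_{i\in I_1}(x_i-\hat x)^2+\gamma_2\sum_{i\in I_3}(x_i-1)^2,
\end{equation}
where $\gamma_1,\gamma_2>0$. The middle term is a positive semidefinite form of rank $k-1\le m$. So the problem has $m$ factors and convex data. The indicator vectors $x^1$ of $I_1\cup I_3$ and $x^2$ of $I_2\cup I_3$ belong to $M^k_s$.

Take $\gamma_1=2k^2$ and $\gamma_2=k+1$, and let $x\in M^{k+1/2}_{s+k-1}$. Then $x$ has a zero entry, but none in $I_3$. If it has one in $I_1$, the terms of $f$ belonging to $I_1$ sum up to at least
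\[
k(1-\hat x)^2+\gamma_1\hat x^2\ge\frac{k\gamma_1}{k+\gamma_1}>k-\frac12 .
\]
In this case $x$ has no zero entry in $I_2$. Hence $M^{k+1/2}_{s+k-1}$ splits into two disjoint closed sets, according to whether the zeros lie in $I_1$ or in $I_2$. They separate $x^1$ from $x^2$. With only $k-1$ additional entries, these two points cannot even be joined by a path. \qed
\end{example}

\section{Scholtes-type regularization}\label{sec:scholtes}

Fix $t>0$. For $\nu\in\R$, let $N_\nu$ be the feasible set of $\mathcal S(t)$ with the summation constraint changed to $e^Ty\ge n-\nu$. The feasible set of $\mathcal S(t)$ itself is $N=N_s$, and $N^a=\{z\in N\mid\phi(z)\le a\}$, where $z=(x,y)$.

\begin{definition}[Solid constraint set]
The set $X$ is solid if it is nonempty and $(\alpha_1x_1,\ldots,\alpha_nx_n)\in X$ for all $x\in X$ and $\alpha\in[0,1]^n$.
\end{definition}

Boxes containing the origin are solid, and so are packing constraints on nonnegative variables. We fix $\delta>0$ and $\Delta$ with
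\begin{equation}\label{eq:delta}
(u_i-l_i)\left|\frac{\partial f}{\partial x_i}(x)\right|\le\delta\quad\mbox{for all }x\in X\mbox{ and all }i,\qquad
\Delta=(m+3)\left(\delta+2\|c\|_\infty\right).
\end{equation}
We also abbreviate $\varrho=(m+2)(1+\varepsilon)$.

\begin{theorem}[Reduction of $\mathcal S$ to the factor space]\label{thm:red}
Let CCOP have $m$ factors, and let $t>0$ and $\eta>0$.

a) Let $N_\nu\ne\emptyset$. There are a polytope $D\subset A[l,u]$, a continuous convex function $\zeta:D\to\R$, and a continuous map $\psi:D\cap K\to N_{\nu+\varrho}$ with the following properties, where $V=F+\zeta$. We have $\phi\circ\psi\le V$. For $(x,y)\in N_\nu$ we have $Ax\in D\cap K$ and $V(Ax)\le\phi(x,y)+\eta$. The inclusion $N_\nu\to N_{\nu+\varrho}$ is joined to the map $(x,y)\mapsto\psi(Ax)$ by a homotopy which raises $\phi$ by at most $\eta$.

b) Let $X$ be solid and $s\ge m+2$. There are $D$ and $V=F+\zeta$ of the same form, and continuous maps $\pi:N\to D\cap K$ and $\psi:D\cap K\to N$, such that
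\[
V\circ\pi\le\phi+\Delta+\eta,\qquad\phi\circ\psi\le V,
\]
and the identity of $N$ is joined to $\psi\circ\pi$ by a homotopy which raises $\phi$ by at most $\Delta+\eta$. In particular, for every $a$ the inclusion $N^a\to N^{a+\Delta+\eta}$ factors through a compact subset of $\R^m$. For convex data it is null-homotopic.
\end{theorem}

\begin{proof}
a) Put $\beta(v)=\min\{1+\varepsilon,t/|v|\}$, with $\beta(0)=1+\varepsilon$. The constraints on a single pair of variables read $x_i\in[l_i,u_i]$ and $0\le y_i\le\beta(x_i)$. Take grids as in Step 1 of the proof of Theorem \ref{thm:ccop}, and add those of the points $\pm t/(1+\varepsilon)$ which lie in $[l_i,u_i]$. Then $\beta$ is convex on each grid interval, so its interpolant satisfies $\tilde\beta_i\ge\beta>0$.

Let $T_i$ now consist of the pairs $(v,0)$ and $(v,\beta(v))$, where $v$ runs through the grid. If $\theta_v$ are the barycentric coordinates of $x_i$, we let $p_i(x_i,y_i)\in\Lambda_i$ have the weights
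\[
\theta_v\,\frac{y_i}{\tilde\beta_i(x_i)}\ \mbox{ at }(v,\beta(v)),\qquad
\theta_v\left(1-\frac{y_i}{\tilde\beta_i(x_i)}\right)\ \mbox{ at }(v,0).
\]
The mean of this distribution is $(x_i,y_i)$. For an arbitrary $\lambda_i\in\Lambda_i$ with mean $(\bar x_i,\bar y_i)$ we set
\[
q_i(\lambda_i)=\left(\bar x_i,\ \min\{\bar y_i,\beta(\bar x_i)\}\right),\qquad\kappa_i(\lambda_i)=-\bar y_i,
\]
\[
B_i\lambda_i=\sum_{(v,v')\in T_i}\lambda_{i,(v,v')}\left(vA_i,\ r_i(v)+c_iv'\right)\in\R^{m+1}.
\]
These maps are continuous, $q\circ p$ is the identity, and $Bp(x,y)=(Ax,\tilde r(x)+c^Ty)$. If $B\lambda=(w,\xi)$ and $q(\lambda)=(x',y')$, then $Ax'=w$ and $\phi(x',y')\le F(w)+\xi$, by Jensen's inequality and $c\ge0$. The minimum in $q_i$ lowers $\bar y_i$ by at most $1+\varepsilon$. It does not lower $\bar y_i$ at all if $\lambda_i$ is a vertex or lies in the image of $p_i$.

For $z=(x,y)\in N_\nu$ consider the path $q(G(p(z),\tau))$. By Lemma \ref{lem:sweep}, it preserves $Ax$ and raises $\phi$ by at most $\eta$. The sum of the means $\bar y_i$ stays at least $n-\nu$, and at most $m+2$ of them are lowered by $q$. Hence the path lies in $N_{\nu+\varrho}$.

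Finally, put $\Pi=\{B\lambda\mid\lambda\in\Lambda^n,\ \kappa(\lambda)\le\nu-n\}$, let $D$ be its projection to the first $m$ coordinates, and define $\zeta$ and $\psi$ by \eqref{eq:psi}. For $(w,\xi)\in\Pi$, the tuple $\sigma(w,\xi)$ has a $\kappa$-value of at most $\nu-n$ and at most $m+1$ mixed blocks. Thus $q(\sigma(w,\xi))\in N_{\nu+\varrho}$ whenever $w\in K$. Since $Bp(z)\in\Pi$, we can prolong the path by letting $\xi$ decrease from $\tilde r(x)+c^Ty$ to $\zeta(Ax)$. All assertions of a) follow.

b) We first deform $N$ into $N_{s-\varrho}$. For $(x,y)\in N$ and $\theta\in[0,\varrho]$, we distribute the amount $\theta$ among the $y$-variables in the order of their indices, and shrink $x$ as far as necessary:
\[
y_i^\theta=\min\Big\{1+\varepsilon,\ y_i+\max\Big\{0,\ \theta-\sum_{k<i}(1+\varepsilon-y_k)\Big\}\Big\},\qquad
x_i^\theta=\frac{t\,x_i}{\max\{t,|x_i|y_i^\theta\}} .
\]
This is a homotopy starting at the identity. It stays in $N$ because $X$ is solid. We have $e^Ty^\theta=\min\{e^Ty+\theta,\ n(1+\varepsilon)\}$, and $n>s\ge m+2$ implies
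\[
n(1+\varepsilon)-\varrho=(n-m-2)(1+\varepsilon)\ge n-s .
\]
Therefore $(x^\varrho,y^\varrho)\in N_{s-\varrho}$.

Write $x_i^\theta=(1-\alpha_i)x_i$ with $\alpha_i=1-t/\max\{t,|x_i|y_i^\theta\}\in[0,1]$. If $y_i^\theta=y_i$, then $\alpha_i=0$. If $y_i^\theta=1+\varepsilon$, then $|x_i|y_i\le t$ yields $\alpha_i\le(y_i^\theta-y_i)/(1+\varepsilon)$. At most one index falls under neither case. Hence
\[
\sum_{i=1}^n\alpha_i\le\frac{\varrho}{1+\varepsilon}+1=m+3 .
\]
The segment from $x$ to $x^\theta$ lies in $X$, so \eqref{eq:delta} gives $f(x^\theta)\le f(x)+(m+3)\delta$. Moreover, $c^T(y^\theta-y)\le\varrho\|c\|_\infty\le2(m+2)\|c\|_\infty$. Thus the homotopy raises $\phi$ by at most $\Delta$.

We continue with the homotopy from a) for $\nu=s-\varrho$, and put $\pi(x,y)=Ax^\varrho$. The inclusion $N^a\to N^{a+\Delta+\eta}$ then factors through $\{w\in D\cap K\mid V(w)\le a+\Delta+\eta\}$. This set is compact, and it is convex for convex data.
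\end{proof}

\begin{remark}[Role of solidity]
Part a) admits equality constraints, but solidity cannot be dropped in part b). Let $X=\{x\in[0,1]^n\mid e^Tx=1\}$, $f=0$, $m=1$, and $s\ge3$. The feasible set of CCOP is the $(s-1)$-skeleton of a simplex. The feasible set for $t=0$ projects onto this skeleton with convex fibers, so the projection is an isomorphism in cohomology by the Vietoris--Begle theorem. For small $t$, the set $N$ projects into a neighborhood which retracts onto the skeleton. Hence $N$ has nonzero cohomology in degree $s-1$, and its identity does not factor through a compact subset of $\R$. \qed
\end{remark}

We turn to the Karush-Kuhn-Tucker points of $\mathcal S(t)$. Such a point is nondegenerate if LICQ and strict complementarity hold, and the Hessian of the Lagrange function is nonsingular on the tangent space of the active constraints. The number of negative eigenvalues of this restriction is the quadratic index $QI$, see \cite{jongen}.

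\begin{theorem}[Depth of saddle points]\label{thm:pair}
Let CCOP have $m$ factors, let $X$ be solid, $s\ge m+2$, and $t>0$. Suppose that LICQ holds on $N$ and that all Karush-Kuhn-Tucker points of $\mathcal S(t)$ are nondegenerate. Then these points, except for one global minimizer, can be partitioned into pairs $(z,z')$ with $QI(z')=QI(z)+1$ and positive depth $\phi(z')-\phi(z)$, such that:

a) every pair with $QI(z')>m$ has depth at most $\Delta$,

b) for convex data, every pair has depth at most $\Delta$,

c) if $K$ is convex, and $AX$ lies in a cube divided into $L^m$ congruent closed subcubes on each of which $F$ varies by at most $\Delta$, then at most $2^{2^m}(L+1)^m$ pairs have depth greater than $2\Delta$.
\end{theorem}

\begin{proof}
We use homology with coefficients in a fixed field. Since $N$ is compact, there are finitely many Karush-Kuhn-Tucker points. By Morse theory for nonlinear programs \cite{jongen}, the homotopy type of $N^a$ changes only at their values, where one cell of dimension $QI$ is attached for each of them. Consequently, the family $(H_*(N^a))_a$ decomposes into finitely many intervals, called bars, whose endpoints correspond bijectively to the Karush-Kuhn-Tucker points, cf. \cite{barannikov}. A bar of degree $k$ begins at the value of a point of index $k$. If it is finite, it ends at the value of a point of index $k+1$. The rank of $H_k(N^a)\to H_k(N^b)$ is the number of bars of degree $k$ containing $a$ and $b$.

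Scaling $x$ to zero deforms $N$ onto a convex set, so $N$ is contractible. There is thus exactly one infinite bar, and it begins at the optimal value. The finite bars define the pairs.

a), b) Suppose that a finite bar of degree $k$ is longer than $\Delta$. It contains noncritical levels $a$ and $a+\Delta+\eta$ for some $\eta>0$. The inclusion $N^a\to N^{a+\Delta+\eta}$ is then nonzero on reduced homology of degree $k$. For convex data this contradicts Theorem \ref{thm:red}b). In general, the inclusion factors through a compact subset of $\R^m$, whose \v Cech cohomology vanishes in degrees $k\ge m$ by Alexander duality. Both lower level sets have the homotopy type of finite complexes, so their \v Cech cohomology is dual to their homology. Hence $k<m$, that is, $QI(z')\le m$.

c) Take $\eta>0$ and $D,\zeta,\pi,\psi$ from Theorem \ref{thm:red}b). With $Q$ running through the subcubes, put
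\[
\widehat W^a=\bigcup_Q\Big\{w\in Q\cap D\cap K\ \Big|\ \min_QF+\zeta(w)\le a\Big\}.
\]
This set lies between the lower level sets of $V$ for the levels $a$ and $a+\Delta$. The maps $\pi$ and $\psi$ do not depend on $a$, so they induce morphisms of persistence modules
\[
H_*(N^a)\to H_*(\widehat W^{a+\Delta+\eta})\to H_*(N^{a+2\Delta+\eta}).
\]
Their composition is induced by inclusion. Its image has one bar for each original bar longer than $2\Delta+\eta$. This image is a quotient of a submodule of the middle term, and passing to submodules or quotients does not increase the number of bars \cite{bauer-lesnick}.

By the functorial nerve theorem for finite closed convex covers \cite{bauer-nerve}, the middle term is the homology of a filtered subcomplex of the nerve of the subcubes. It has at most as many bars as this nerve has simplices. Subcubes with a common point share one of the $(L+1)^m$ grid vertices, and each vertex lies in at most $2^m$ subcubes. So there are at most $2^{2^m}(L+1)^m$ simplices. It remains to let $\eta\to0$.
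\end{proof}

\begin{remark}[Number vs. depth]
The class under consideration exhibits the exponential growth found in \cite{ls-global,ls-scholtes}. For $f(x)=\|x-e\|_2^2$ on $X=[-2,2]^n$ and small $t$, their results provide $\binom nk\binom{n-k-1}{n-s-1}$ Karush-Kuhn-Tucker points of index $s-k$ for each $k=0,\ldots,s$. The corresponding values of $f$ fill a range of length about $s$.

More generally, let $f(x)=nF_0(Ax/n)+r(x)$ with $m$ and a smooth $F_0$ fixed. Suppose that the entries of $A,l,u,c$ and the derivatives of the $r_i$ on $[l_i,u_i]$ are uniformly bounded. Then $\Delta$ can be chosen independently of $n$, $s$, and $t$, and one can take $L=O(n)$. Under the assumptions of Theorem \ref{thm:pair}c), only $O(n^m)$ pairs are deeper than $2\Delta$, even if $F_0$ is nonconvex. \qed
\end{remark}

A pairing in homology does not by itself produce a nearby function without saddle points. To construct one for convex data, we enclose lower level sets in discs. The auxiliary variables help here. The lower level sets lie in $\R^{2n}$, but convexity in $y$ allows us to compress them towards polyhedra of dimension less than $n$, and these are in the range of general position.

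A \emph{disc} means a smoothly embedded closed ball of full dimension. We use four classical facts.
\begin{itemize}
\item[(F1)] A compact polyhedron of dimension at most $n-1$, which is null-homotopic in an open set $O\subset\R^{2n}$, $n\ge2$, lies in the interior of a piecewise linear $2n$-ball in $O$ \cite{penrose}; see also \cite{hirsch}.
\item[(F2)] Let a compact polyhedron $\Gamma$ in an open set $O\subset\R^{2n}$ collapse to $\Gamma_0$. Then every neighborhood of $\Gamma_0$ in $O$ is mapped by some homeomorphism of $O$ onto a set containing $\Gamma$. This follows from the uniqueness of regular neighborhoods \cite[Chapter 3]{rourke}.
\item[(F3)] An open subset of $\R^k$, $k\ge5$, which is homeomorphic to $\R^k$ is diffeomorphic to $\R^k$ \cite{stallings}.
\item[(F4)] Any two discs in a connected open set $O\subset\R^k$ are mapped onto each other by a compactly supported diffeomorphism of $O$ \cite{palais}.
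\end{itemize}

\begin{lemma}[Enclosing discs]\label{lem:disc}
Let $O_1\subset O_2$ be open subsets of $\R^n\times\R^n$, $n\ge3$. Suppose that all sections $\{y\mid(x,y)\in O_1\}$ are convex and that the inclusion $O_1\to O_2$ is null-homotopic. Then every nonempty compact set $E\subset O_1$ lies in the interior of a disc in $O_2$.
\end{lemma}

\begin{proof}
Choose a compact polyhedron $Q\subset\R^n$ which contains the $x$-projection of $E$ and lies in the $x$-projection of $O_1$. By a partition of unity and convexity of the sections, there is a continuous map $Q\to\R^n$ with graph in $O_1$. After approximation and extension, we obtain a compactly supported piecewise linear map $v:\R^n\to\R^n$ whose graph $\Gamma$ over $Q$ lies in $O_1$.

A finite complex in $\R^n$ which has an $n$-simplex also has one with a free face. Hence $Q$, and with it $\Gamma$, collapses to a polyhedron of dimension at most $n-1$. By (F1) and (F2), $\Gamma$ lies in an open set $\Omega\subset O_2$ homeomorphic to $\R^{2n}$.

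The segments from $(x,y)\in E$ to $(x,v(x))$ form a compact subset of $O_1$. Multiply the vector field $(0,v(x)-y)$ by a smooth function which equals one on this subset and has compact support in $O_1$. The resulting field is Lipschitz continuous, and its flow consists of homeomorphisms of $O_2$. At time $\tau\ge0$, the flow sends $(x,y)\in E$ to $(x,\,v(x)+\exp(-\tau)(y-v(x)))$. For large $\tau$ it thus maps $E$ into $\Omega$. The preimage of $\Omega$ is an open subset of $O_2$ which contains $E$ and is diffeomorphic to $\R^{2n}$ by (F3). The image of a sufficiently large ball is the required disc.
\end{proof}

The next theorem can be read as a global Morse lemma which holds up to the error $2\Delta$. It needs neither a constraint qualification nor nondegeneracy.

\begin{theorem}[Cancellation of all saddle points]\label{thm:cancel}
Let CCOP have $m$ factors and convex data, let $X$ be solid, $s\ge m+2$, and $t>0$. For every open neighborhood $U$ of $N$ there are an open set $O$ with $N\subset O\subset U$, a $C^\infty$-diffeomorphism $\Theta:O\to\R^{2n}$, and a constant $P_0$, such that $P(z)=P_0+\|\Theta(z)\|_2^2$ satisfies
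\[
|P-\phi|\le2\Delta\ \mbox{ on }N,\qquad P\ge\phi-2\Delta\ \mbox{ on }O .
\]
In particular, $P$ has compact lower level sets and exactly one critical point in $O$, which is a nondegenerate minimizer.
\end{theorem}

\begin{proof}
Put $\Delta'=4\Delta/3$, and note that $n>s\ge3$.

{\bf Step 1.} We show that every open neighborhood $U$ of $N$ contains an open neighborhood $U'$ of $N$ with the following property. For each $a$, every nonempty compact subset of $U'\cap\{\phi\le a\}$ lies in the interior of a disc in $U\cap\{\phi<a+\Delta'\}$.

Let $Y=\{y\in[0,1+\varepsilon]^n\mid e^Ty\ge n-s\}$. Project $x$ onto the convex set $X$ and $y$ onto $Y$, and afterwards multiply each $x_i$ by $t/\max\{t,|x_i|y_i\}$. Since $X$ is solid, this defines a continuous retraction $R:\R^{2n}\to N$. Put $\eta=\Delta/12$ and
\[
U'=\{(x,y)\mid\dist(x,X)<\theta,\ \dist(y,Y)<\theta,\ |x_iy_i|<t+\theta\mbox{ for all }i\}.
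\]
These sets shrink to $N$ as $\theta\to0$. We choose $\theta>0$ so small that, for all $z\in U'$, the segment from $z$ to $R(z)$ lies in $U$ and $\phi$ varies on it by less than $\eta$.

Consider $O_1=U'\cap\{\phi<a+\eta\}$ and $O_2=U\cap\{\phi<a+\Delta'\}$. The sections of $O_1$ for fixed $x$ are convex. The segments move $O_1$ within $O_2$ into $N^{a+2\eta}$. By Theorem \ref{thm:red}b), the latter set can be contracted in $N^{a+\Delta+3\eta}\subset O_2$. Lemma \ref{lem:disc} yields the claim.

{\bf Step 2.} Let $a_k=\min_N\phi+k\Delta'$, and choose $L\ge1$ with $N^{a_L}=N$. Put $U_{L+1}=U$ and $U_{k-1}=U_k'$ for $k=L+1,\ldots,1$. Starting with $\mathcal D_0=\emptyset$, we construct discs $\mathcal D_1,\ldots,\mathcal D_{L+1}$ with
\begin{equation}\label{eq:nested}
N^{a_k}\cup\mathcal D_{k-1}\subset\operatorname{int}\mathcal D_k,\qquad\mathcal D_k\subset U_k\cap\{\phi<a_{k+1}\}.
\end{equation}
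This is possible by Step 1, because inductively $N^{a_k}\cup\mathcal D_{k-1}$ is a compact subset of $U_k'\cap\{\phi\le a_k\}$.

{\bf Step 3.} Let $O=\operatorname{int}\mathcal D_{L+1}$, which is diffeomorphic to $\R^{2n}$. We apply (F4) successively to $\mathcal D_L,\ldots,\mathcal D_1$, each time within the interior of the preceding disc. This gives a diffeomorphism $\Theta:O\to\R^{2n}$ which maps $\mathcal D_k$ onto the ball of radius $\sqrt{k\Delta'}$ around the origin for $k=1,\ldots,L$. With $P_0=a_0+\Delta'/2$ we have $\mathcal D_k=\{P\le a_k+\Delta'/2\}$ for these $k$.

Given $z\in O$, let $k$ be the smallest index with $z\in\mathcal D_k$. Then $P(z)\ge a_{k-1}+\Delta'/2$, and $\phi(z)<a_{k+1}$ by \eqref{eq:nested}. Hence $P(z)-\phi(z)\ge-3\Delta'/2=-2\Delta$. If $z\in N$, then $k\le L$, so that $P(z)\le a_k+\Delta'/2$. Moreover, $\phi(z)\ge a_{k-1}$, by the definition of $a_0$ if $k=1$ and by \eqref{eq:nested} otherwise. Hence $P(z)-\phi(z)\le2\Delta$.
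\end{proof}

The errors in Theorems \ref{thm:red}b) and \ref{thm:cancel} are optimal up to an absolute constant.

\begin{example}[Necessity of the order $m\delta$]\label{ex:depth}
Let $s\ge m+2$. Consider \eqref{eq:example} with $k=m+1$, $\gamma_1=1$, and $\gamma_2=2$, and let $\|c\|_\infty\le1/32$. The set $X=[0,1]^n$ is solid, and \eqref{eq:delta} holds with $\delta=4$.

Let $x\in X$ have $n_1,n_2,n_3$ zero entries in $I_1,I_2,I_3$, respectively. By convexity and symmetry, the terms of $f$ belonging to $I_1$ are smallest when the other $k-n_1$ entries in $I_1$ have a common value $v$. Their sum is then $n_1+(k-n_1)\left((1-v)^2+v^2n_1/k\right)$. Minimizing over $v$, we obtain
\[
f(x)\ge n_1+n_2+2n_3+\frac{n_1(k-n_1)}{2k}.
\]
Put $b=17k/16$ and let $x\in M^b_s$. Since $n_1+n_2+n_3\ge k$, we get $n_3\le k/16$ and $n_1(k-n_1)\le k^2/8$. So either $n_1\ge3k/4$, or $n_1\le k/4$ and hence $n_2\ge k/2$. The closed conditions $n_1\ge3k/4$ and $n_2\ge k/2$ exclude each other, as $n_1+n_2\le b$. Thus $x^1$ and $x^2$ lie in different components of $M^b_s$.

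The points $z^j=(x^j,e-x^j)$, $j=1,2$, belong to $N^{33k/32}$ for every $t$. For small $t$ they lie in different components of $N^b$. Otherwise, the components containing both would form a nested family of compact connected sets as $t\to0$. Their intersection would be connected, and its points would satisfy $x_iy_i=0$ for all $i$. Since $(n-s-1)(1+\varepsilon)<n-s$, it would project into $M^b_s$, which is impossible.

Hence the level must be raised by more than $(m+1)/32$ in Theorem \ref{thm:red}b). Likewise, the error $2\Delta$ in Theorem \ref{thm:cancel} cannot be replaced by $(m+1)/64$. A lower level set of $P$ would then connect $z^1$ and $z^2$ within $U\cap\{\phi\le b\}$, and by compactness this fails for a sufficiently small neighborhood $U$ of $N$. \qed
\end{example}

\section*{Conclusions}

The number of saddle points of the Scholtes-type regularization is governed by the combinatorics of supports \cite{ls-global,ls-scholtes}. For convex factor models with a solid constraint set and $s\ge m+2$, their depth is governed by the number of factors and the influence of a single variable. Above the accuracy $\Delta$, such a problem has the topology of a convex one, uniformly in the regularization parameter. For nonconvex dependence on the factors, the topology which remains comes from a problem in $m$ variables. These are structural results. The coordinates in Theorem \ref{thm:cancel} are not computed, and shallow local minimizers can still stop a descent method. We leave open whether local methods which accept an increase of order $\Delta$ reach nearly optimal points in polynomial time. Theorem \ref{thm:sf} only requires contractible blocks. It therefore also applies to separable problems with bounded complementarity, vanishing, or switching pairs and few coupling constraints.

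\begin{thebibliography}{99}

\bibitem{askari} Askari, A., d'Aspremont, A., El Ghaoui, L.: Approximation bounds for sparse programs. SIAM J. Math. Data Sci. 4, 514--530 (2022). arXiv:2102.06742

\bibitem{aubin} Aubin, J.-P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. 1, 225--245 (1976)

\bibitem{barannikov} Barannikov, S.A.: The framed Morse complex and its invariants. Adv. Soviet Math. 21, 93--115 (1994)

\bibitem{barany} B\'ar\'any, I., Grinberg, V.S.: On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl. 41, 1--9 (1981)

\bibitem{bauer-nerve} Bauer, U., Kerber, M., Roll, F., Rolle, A.: A unified view on the functorial nerve theorem and its variations. Expo. Math. 41, 125503 (2023)

\bibitem{bauer-lesnick} Bauer, U., Lesnick, M.: Induced matchings and the algebraic stability of persistence barcodes. J. Comput. Geom. 6(2), 162--191 (2015)

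\bibitem{branda} Branda, M., Bucher, M., \v Cervinka, M., Schwartz, A.: Convergence of a Scholtes-type regularization method for cardinality-constrained optimization problems with an application in sparse robust portfolio optimization. Comput. Optim. Appl. 70, 503--530 (2018)

\bibitem{bucher} Bucher, M., Schwartz, A.: Second-order optimality conditions and improved convergence results for regularization methods for cardinality-constrained optimization problems. J. Optim. Theory Appl. 178, 383--410 (2018)

\bibitem{burdakov} Burdakov, O.P., Kanzow, C., Schwartz, A.: Mathematical programs with cardinality constraints: reformulation by complementarity-type conditions and a regularization method. SIAM J. Optim. 26, 397--425 (2016)

\bibitem{freeman} Freeman, C.D., Bruna, J.: Topology and geometry of half-rectified network optimization. arXiv:1611.01540 (2016)

\bibitem{fryszkowski} Fryszkowski, A.: Continuous selections for a class of non-convex multivalued maps. Studia Math. 76, 163--174 (1983)

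\bibitem{hirsch} Hirsch, M.W., Zeeman, E.C.: Engulfing. Bull. Amer. Math. Soc. 72, 113--115 (1966)

\bibitem{huber} Huber, B., Sturmfels, B.: A polyhedral method for solving sparse polynomial systems. Math. Comp. 64, 1541--1555 (1995)

\bibitem{jongen} Jongen, H.Th., Jonker, P., Twilt, F.: Nonlinear Optimization in Finite Dimensions. Kluwer, Dordrecht (2000)

\bibitem{kim} Kim, S., Mishkin, A., Pilanci, M.: Exploring the loss landscape of regularized neural networks via convex duality. arXiv:2411.07729 (2024)

\bibitem{ls-global} L\"ammel, S., Shikhman, V.: Global aspects of the continuous reformulation for cardinality-constrained optimization problems. arXiv:2212.13422 (2022)

\bibitem{ls-scholtes} L\"ammel, S., Shikhman, V.: Extended convergence analysis of the Scholtes-type regularization for cardinality-constrained optimization problems. arXiv:2212.14577 (2022)

\bibitem{ls-mpcc} L\"ammel, S., Shikhman, V.: On stability of the Scholtes regularization for mathematical programs with complementarity constraints. arXiv:2501.07383 (2025)

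\bibitem{palais} Palais, R.S.: Extending diffeomorphisms. Proc. Amer. Math. Soc. 11, 274--277 (1960)

\bibitem{penrose} Penrose, R., Whitehead, J.H.C., Zeeman, E.C.: Imbedding of manifolds in Euclidean space. Ann. of Math. 73, 613--623 (1961)

\bibitem{rourke} Rourke, C.P., Sanderson, B.J.: Introduction to Piecewise-Linear Topology. Springer, Berlin (1972)

\bibitem{scholtes} Scholtes, S.: Convergence properties of a regularization scheme for mathematical programs with complementarity constraints. SIAM J. Optim. 11, 918--936 (2001)

\bibitem{stallings} Stallings, J.: The piecewise-linear structure of Euclidean space. Proc. Cambridge Philos. Soc. 58, 481--488 (1962)

\bibitem{starr} Starr, R.M.: Quasi-equilibria in markets with non-convex preferences. Econometrica 37, 25--38 (1969)

\bibitem{udell} Udell, M., Boyd, S.: Bounding duality gap for separable problems with linear constraints. Comput. Optim. Appl. 64, 355--378 (2016)

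\bibitem{walkup} Walkup, D.W., Wets, R.J.-B.: Lifting projections of convex polyhedra. Pacific J. Math. 28, 465--475 (1969)

\end{thebibliography}

\end{document}
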